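# A SHORT PROOF OF ROBUST STABILITY FOR ADAPTIVE SINGULAR SYSTEMS WITH EXTERNAL DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper gives a short proof of De la Sen's robust stability theorem for adaptive pole placement in single-input single-output linear singular systems with a known input delay. The estimator is of least-squares type, with projection and a relative dead zone. The parameters lie in a known finite union of compact convex sets on which the pole-placement equations are solvable. The prescribed quasi-polynomial is stable and of retarded type, and the reference and compensating signals are bounded. Every solution of the extended closed-loop system is then bounded if the unmodeled dynamics and the double-delay term are small enough. The proof rests on one inequality over a time window of fixed length. It uses no stability theorem for time-varying systems, no convergence of the estimates and no Bellman-Gronwall lemma.

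**Keywords**: Adaptive control, Singular systems, Input delay, Dead zone, Stability.

## I. INTRODUCTION

Adaptive pole placement for singular systems with a delayed input was studied by De la Sen in [1]. The main result there, Theorem 5, asserts that an extended closed-loop system has bounded solutions when the unmodeled dynamics and a double-delay term are small. The ingredients of the controller are classical: least squares with projection [3], relative dead zones [4-5], and parallel estimators on several convex sets [5].

The usual analysis of such schemes first collects the properties of the estimator. It then proves that a slowly time-varying system is exponentially stable, and finally closes the loop by a Bellman-Gronwall argument or a partition of the time axis, [5-8]. With delays, the middle stage calls for results such as those of Gil' [9]. The argument in [1] follows this pattern. It refers elsewhere for the middle stage and relies on estimator properties, including convergence, which it states without proof. Convergence is known for unprojected least squares [10], but its usual proof does not carry over directly to the projected law.

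The present proof has three steps. Firstly, a Lyapunov function shows that one scalar signal is square integrable. Secondly, each time-invariant frozen system satisfies an inequality which bounds the present state by half its past maximum plus an integral over a finite window. This inequality survives small changes of the parameter, so a single window serves the whole compact parameter set. Thirdly, the inequality is applied to the adaptive trajectory with the parameter frozen at its current estimate, and boundedness follows at once. No time-varying evolution operator is introduced, and the slow-variation hypothesis of [1, Assumption 4(c)] is dropped.

The first step is standard, [5-6]. Freezing is also an old idea; see [9] for delay equations and [11] for a boundedness result aimed at adaptive control. Examining an interval that precedes a large value of the state goes back to Egardt [12], and comparison with the running maximum to [13]. The contribution here is to combine them in a way that removes the middle and final stages of the usual analysis.

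Some hypotheses of [1] must be made precise or repaired before its theorem can be proved. In particular, the compensating signal has to be bounded, as is tacitly assumed there. These points are listed in Remarks 1-2.

**I.1. Notation**: $D=d/dt$ and $\mathbf C_0^+=\{s:\operatorname{Re}s\ge0\}$. Norms are Euclidean, and $L_2=L_2(0,\infty)$. The letter $C$ denotes finite constants which may depend on the solution considered but not on time.

Solutions of the extended system and of the estimator have continuous initial data, are locally absolutely continuous, and satisfy their equations almost everywhere. The results apply to every such solution. As in [1], local existence and uniqueness for the projected algorithm are not discussed.

## II. THE SINGULAR PLANT

The plant, with singular $E$ and known delay $h>0$, is

$$E\dot w(t)=Aw(t)+bu(t)+du(t-h)+v(t),\qquad y(t)=c^Tw(t).\tag{1}$$

**Assumption 1**. $\operatorname{Det}(sE-A)$ is not identically zero. □

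By Weierstrass' theorem [2], there are nonsingular $Q_1,Q_2$ with $Q_1EQ_2=\operatorname{Diag}(I,N)$ and $Q_1AQ_2=\operatorname{Diag}(W,I)$, where $N$ is nilpotent of index $\ell\ge1$. The impulse-free case is $\ell=1$. Put $(z_1,z_2)=Q_2^{-1}w$ and $(\zeta_1,\zeta_2)=Q_1(bu+du(\cdot-h)+v)$. For consistent initial data, with an initial input of class $C^{\ell-1}$,

$$\dot z_1=Wz_1+\zeta_1,\qquad z_2=-\sum_{k<\ell}N^k\zeta_2^{(k)},\qquad y=c_1^Tz_1+c_2^Tz_2.\tag{2}$$

Let $M(s)=\operatorname{Det}(sI-W)$ have degree $n_M$. The row $\Delta_2^T(s)=M(s)c^T(sE-A)^{-1}$ is polynomial, of degree less than $n_M+\ell$. Put $\Delta_0=\Delta_2^Tb$ and $\Delta_1=\Delta_2^Td$.

Define filtered signals by $F(D)y_f=y$ and $F(D)u_f=u$, where $F$ is monic and Hurwitz of degree $n_F\ge n_M$. Applying $\Delta_2^T(D)$ to (1) and filtering gives

$$M(D)y_f(t)=\Delta_0(D)u_f(t)+\Delta_1(D)u_f(t-h)+\gamma_0(t),\tag{3}$$

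where $\gamma_0$ collects the filtered disturbance and the filter transients. Equivalently,

$$D^{n_M}y_f=\theta^T\varphi+\gamma_0.\tag{4}$$

The regressor $\varphi(t)$ lists $D^ky_f(t)$ for $k<n_M$, and $D^ku_f(t)$, $D^ku_f(t-h)$ for $k<n_M+\ell$. The unknown vector $\theta$ lists the corresponding coefficients of $s^{n_M}-M$, $\Delta_0$ and $\Delta_1$. Any other vector $\theta'$ defines polynomials $M,\Delta_0,\Delta_1$ in the same way.

## III. THE POLE-PLACEMENT CONTROL LAW

Choose a monic Hurwitz polynomial $F_0$ with $q:=\deg(F_0M)\ge1$. Choose also a controller order $r\ge\max(n_M+\ell,\,n_F+\ell-1)$. This makes the regressor a function of the states and gives $u$ the $\ell-1$ derivatives needed in (2).

**Assumption 2**. **(a)** $\theta\in\Omega=\Omega_1\cup\dots\cup\Omega_p$, where the $\Omega_i$ are known nonempty compact convex sets.

**(b)** $F_0M$ and $\Delta_0$ are coprime for every $\theta'\in\Omega$. □

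**Assumption 3**. The prescribed quasi-polynomial $M^*(s)=M_0^*(s)+M_1^*(s)e^{-hs}$ has no zero in $\mathbf C_0^+$. Here $M_0^*$ is monic of degree $q+r$, and $\deg M_1^*<q+r$. □

The controller polynomials solve

$$F_0MR_0+\Delta_0S_0=M_0^*,\qquad F_0MR_1+\Delta_0S_1=M_1^*-\Delta_1S_0,\tag{5}$$

with $R_0$ monic of degree $r$, $\deg R_1<r$ and $\deg S_j<q$. The control is $u=F(D)u_f$, where

$$F_0(D)\eta=y_f,\qquad \sum_{j=0}^1\big[R_j(D)u_f(t-jh)+S_j(D)\eta(t-jh)\big]=f_0(t).\tag{6}$$

The input $f_0$ collects the filtered reference and compensating signals. In the notation of [1], $F_0(D)f_0=T(D)u_{cf}+L(D)u_{0f}$. The next result is proved in Appendix A.

**Lemma 1**. Under Assumptions 2-3 the following properties hold:

**(i)** Equations (5) have a unique solution for each $\theta'\in\Omega$, and it is continuous in $\theta'$.

**(ii)** Let $\bar\delta$ be the largest modulus of a coefficient of $\Delta_1S_1$ over $\Omega$, and let

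$$\mu:=\inf_{s\in\mathbf C_0^+}|M^*(s)|\,(1+|s|)^{-(q+r)}.$$

Then $\mu>0$. If $\bar\delta<\mu$, then for every $\theta'\in\Omega$ the matrix

$$\Pi(s)=\begin{pmatrix}F_0M&-\Delta_0-\Delta_1e^{-hs}\\ S_0+S_1e^{-hs}&R_0+R_1e^{-hs}\end{pmatrix}$$

is nonsingular on $\mathbf C_0^+$. □

## IV. ADAPTIVE CONTROL

### A. The Estimator

**Assumption 4**. A measurable signal $\gamma$ is available such that, for some $\varepsilon_1,\varepsilon_2,\rho_0\ge0$,

$$\gamma_0^2(t)\le\gamma(t)\le\varepsilon_1\sup_{0\le\tau\le t}e^{-2\rho_0(t-\tau)}\|\varphi(\tau)\|^2+\varepsilon_2 .\qquad\square$$

One estimator runs in each $\Omega_i$. Its error is

$$e_i=D^{n_M}y_f-\hat\theta_i^T\varphi=\gamma_0-(\hat\theta_i-\theta)^T\varphi.\tag{7}$$

Starting from $\hat\theta_i(0)\in\Omega_i$ and $P_i(0)=P_i(0)^T>0$, the algorithm of [1] reads

$$\dot{\hat\theta}_i=P_i^{1/2}\operatorname{Proj}\{\beta_iP_i^{1/2}\varphi e_i\},\qquad \dot P_i=-\beta_iP_i\varphi\varphi^TP_i,\qquad \beta_i=\frac{a\,\omega_i}{1+\varphi^TP_i\varphi}.\tag{8}$$

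Here $a>0$ and $\vartheta>1$ are design constants. The dead zone is $\omega_i=1-\vartheta\gamma^{1/2}/|e_i|$ when $|e_i|>\vartheta\gamma^{1/2}$, and $\omega_i=0$ otherwise.

Proj is the Euclidean projection onto the tangent cone of $P_i^{-1/2}\Omega_i$ at $P_i^{-1/2}\hat\theta_i$. Only its standard properties are used: the estimate stays in $\Omega_i$, and

$$\|\operatorname{Proj}\xi\|\le\|\xi\|,\qquad(\hat\theta_i-\theta')^TP_i^{-1/2}(\operatorname{Proj}\xi-\xi)\le0\quad(\theta'\in\Omega_i).\tag{9}$$

The second inequality holds because $\xi-\operatorname{Proj}\xi$ lies in the normal cone.

Put $g_i=\beta_i^{1/2}|e_i|$. The controller uses the estimator with index

$$\sigma(t)=\text{the least } i \text{ which minimizes }\Big\lfloor\int_0^tg_i^2\,d\tau\Big\rfloor .\tag{10}$$

This is a variant of the switching in [5], and no choice is involved if $p=1$. Write $\hat\theta=\hat\theta_\sigma$, $e=e_\sigma$ and $g=g_\sigma$. The adaptive law is (6) with its coefficients evaluated at $\hat\theta(t)$. These coefficients multiply the derivatives and are not themselves differentiated.

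### B. Properties of the Estimator

The following lemma holds for any locally bounded regressor and is proved in Appendix B.

**Lemma 2**. Under Assumptions 2(a) and 4, along any solution on $[0,\infty)$, the index $\sigma$ is eventually constant and $g\in L_2$. After the last switch,

$$\|\dot{\hat\theta}\|\le Cg,\qquad |e|\le\vartheta\gamma^{1/2}+Cg\,(1+\|\varphi\|).\tag{11}$$

□

### C. The Robust Stability Theorem

Theorem 5 of [1] concerns an extended system of the form

$$\dot x(t)=A_0(\hat\theta(t))x(t)+A_1(\hat\theta(t))x(t-h)+A_2(t)x(t-2h)+B(\hat\theta(t))e(t)+f(t).\tag{12}$$

Define the running maximum $m(t)=\max_{-2h\le\tau\le t}\|x(\tau)\|$.

**Assumption 5**. The matrices $A_0,A_1,B$ are continuous on $\Omega$, and $\operatorname{Det}(sI-A_0(\theta')-A_1(\theta')e^{-hs})\ne0$ for all $s\in\mathbf C_0^+$ and $\theta'\in\Omega$. Moreover, $\|\varphi(t)\|\le c_\varphi m(t)$ for a fixed constant $c_\varphi$. □

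Put $\bar B=\max_\Omega\|B\|$, and define the frozen operator

$$\mathcal L_{\theta'}x(\tau)=\dot x(\tau)-A_0(\theta')x(\tau)-A_1(\theta')x(\tau-h).$$

The next two results are proved in Appendix C.

**Lemma 3**. Under Assumption 5 there is $K>0$, depending only on $A_0,A_1,\Omega$ and $h$, such that

$$\|x(t)\|\le\tfrac12m(t)+K\int_{t-K}^t\|\mathcal L_{\theta'}x(\tau)\|\,d\tau\tag{13}$$

for all $\theta'\in\Omega$, all $t\ge K$, and every function $x$ which is continuous on $[-2h,t]$ and absolutely continuous on $[0,t]$. □

**Theorem 1**. The following properties hold:

**(i)** Let Assumptions 2(a), 4 and 5 hold. Suppose that $f$ is bounded, $\|A_2(t)\|\le\delta$, and

$$\kappa:=\delta+\vartheta c_\varphi\bar B\sqrt{\varepsilon_1}<\frac1{2K^2}.\tag{14}$$

Then $x,\dot x,\varphi$ and $e$ are bounded along every solution of (7)-(10), (12). There is no restriction on the size of the initial data, of $\varepsilon_2$ or of $f$.

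**(ii)** Let Assumptions 1-4 hold, with $f_0$ bounded and $\bar\delta<\mu$. There is $\varepsilon^*>0$, depending only on $\Omega$, $h$ and the design, such that for $\varepsilon_1<\varepsilon^*$ every solution of the adaptive loop (1), (6)-(10) has bounded $\eta$, $y_f$, $u_f$ and $u,\dots,u^{(\ell-1)}$. If $n_F=n_M$, then $y$ is bounded too.

Suppose in addition that $v,\dots,v^{(\ell-1)}$ are bounded whenever $u,\dots,u^{(\ell-1)}$ are. Then the plant state $w$ and the output $y$ are bounded for every $n_F\ge n_M$. □

The last condition covers a disturbance with $\ell-1$ bounded derivatives plus stable proper unmodeled dynamics driven by $u$.

**Remark 1**. System (39)-(40) of [1] is the case of (12) in which $B$ is a unit vector, the frozen determinant is $M^*$, and $\delta$ is a fixed multiple of $\bar\delta$. Thus Property (i) is Theorem 5 of [1], and Property (ii) is its closed-loop conclusion, with the following readings and repairs.

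- "Globally Lyapunov stable" means that all solutions are bounded. This is the conclusion reached in [1, Appendix C].
- The number $\bar\delta$ bounds all coefficients of $\Delta_1S_1$. The printed definition lists only products of coefficients with equal indices, but the argument in [1] needs the whole double-delay term to be small.
- In [1, Theorem 3], $M_0^*$ and $M_1^*$ are monic of equal degree. This is incompatible with the retarded equation (39) there, so $\deg M_1^*<\deg M_0^*$ is taken here. The degree $q-2$ printed for $S_j$ leaves (5) one unknown short, and is replaced by $\deg S_j<q$.
- No rule for choosing among $p>1$ estimators is given in [1]. Rule (10) supplies one. Any rule which settles on an estimator with $g_i\in L_2$ works equally well.
- The forms (15), (32) and (38.b) of the control law in [1] agree for constant coefficients but not for varying ones. Property (ii) uses the form (15), applied to the filtered signals. Property (i) covers any implementation which leads to (12) with Assumption 5. □

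**Remark 2**. The compensating input is taken to be bounded in [1, (C.6)]. This does not follow from its defining equation [1, (33.c)], and it cannot be omitted. Take

$$E=\operatorname{Diag}(1,0),\quad A=\operatorname{Diag}(-1,1),\quad b=(1,-1)^T,\quad c=(-2,1)^T,\quad d=v=0,$$

with $\Omega=\{\theta\}$ and zero reference. Then $M=s+1$, $\Delta_0=s-1$, and one may take $\varepsilon_1=\bar\delta=0$. The defining equation becomes $L(D)(D-1)u_0=0$, which admits $u_0=e^t$. For Hurwitz $L$, the input $f_0$ then grows like $e^t$. Integrating (6) over $[t,t+1]$ shows that the extended state is unbounded. □

## Appendix A. Proof of Lemma 1

**(i)** Consider the linear map $(R,S)\mapsto F_0MR+\Delta_0S$ on pairs with $\deg R<r$ and $\deg S<q$. Its values have degree less than $q+r$. If the value is zero, coprimeness gives $F_0M\mid S$, so $S=0$ and $R=0$. By counting dimensions, the map is bijective onto the polynomials of degree less than $q+r$. Its inverse is continuous in $\theta'$ by Cramer's rule. Apply the inverse first to $M_0^*-s^rF_0M$ and then to $M_1^*-\Delta_1S_0$.

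**(ii)** On $\mathbf C_0^+$ the function $M^*$ has no zero, and $M^*(s)/s^{q+r}\to1$ as $|s|\to\infty$. Hence $\mu>0$. By (5),

$$\operatorname{Det}\Pi=M^*+\Delta_1S_1e^{-2hs}.$$

On $\mathbf C_0^+$ the last term has modulus at most $\bar\delta(1+|s|)^{q+r}<|M^*(s)|$. □

## Appendix B. Proof of Lemma 2

By (8), $P_i^{-1}=P_i(0)^{-1}+\int_0^t\beta_i\varphi\varphi^Td\tau$, so $0<P_i\le P_i(0)$. Use (9), $\beta_i\varphi^TP_i\varphi\le a$ and $\omega_i^2\le\omega_i$ to get

$$\|\dot{\hat\theta}_i\|^2\le a\|P_i(0)\|\,g_i^2,\qquad (\omega_ie_i)^2\le a^{-1}g_i^2\big(1+\|P_i(0)\|\,\|\varphi\|^2\big).$$

Since $|e_i|\le\vartheta\gamma^{1/2}+\omega_i|e_i|$, every estimator satisfies (11).

Now take $i$ with $\theta\in\Omega_i$. Put $\tilde\theta=\hat\theta_i-\theta$ and $V=\tilde\theta^TP_i^{-1}\tilde\theta$. From (9) and (7),

$$\dot V\le2\beta_ie_i\tilde\theta^T\varphi+\beta_i(\tilde\theta^T\varphi)^2=\beta_i(\gamma_0^2-e_i^2)\le-(1-\vartheta^{-2})g_i^2 .$$

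The last step holds because $\gamma_0^2\le\gamma\le e_i^2/\vartheta^2$ whenever $\beta_i>0$. Thus $g_i\in L_2$ for this $i$.

The minimum in (10) is therefore a bounded nondecreasing integer, so it is eventually constant. From then on the set of minimizers can only shrink. Hence $\sigma$ settles, and the integral for the selected index stays bounded. □

## Appendix C. Proofs of Lemma 3 and Theorem 1

The following classical fact on constant-coefficient retarded equations is used, [14, Chapters 6-7]. If $\operatorname{Det}(sI-A_0-A_1e^{-hs})$ has no zero in $\mathbf C_0^+$, there are $k_0,\nu>0$ such that every solution of $\dot x=A_0x+A_1x(\cdot-h)+\psi$, with locally integrable $\psi$, satisfies

$$\|x(t)\|\le k_0e^{-\nu(t-t_0)}\max_{[t_0-h,t_0]}\|x\|+k_0\int_{t_0}^te^{-\nu(t-\tau)}\|\psi(\tau)\|\,d\tau\qquad(t\ge t_0).\tag{C.1}$$

Put $\Lambda(\theta',\theta'')=\sum_{j=0}^1\|A_j(\theta')-A_j(\theta'')\|$, so that

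$$\|\mathcal L_{\theta'}x(\tau)-\mathcal L_{\theta''}x(\tau)\|\le\Lambda(\theta',\theta'')\,m(t)\qquad(0\le\tau\le t).\tag{C.2}$$

**Proof of Lemma 3**. Fix $\theta''\in\Omega$ and take its constants in (C.1). Choose $K\ge k_0$ with $k_0e^{-\nu K}\le\frac14$. With $t_0=t-K$, inequality (C.1) gives (13) at $\theta''$ with $\frac14$ in place of $\frac12$. By (C.2), inequality (13) then holds throughout the neighborhood $\Lambda(\theta',\theta'')<1/(4K^2)$.

Finitely many such neighborhoods cover $\Omega$. Since (13) persists when $K$ increases, the largest of their constants serves for all. □

**Proof of Theorem 1**. **(i)** Assumptions 4-5 give

$$\gamma^{1/2}\le c_\varphi\sqrt{\varepsilon_1}\,m+\sqrt{\varepsilon_2}.\tag{C.3}$$

By (7) and the compactness of $\Omega$, $|e|\le C(1+m)$. Hence $\|\dot x\|\le C(1+m)$, and $1+m$ at most doubles on any interval of length $1/(2C)$. There is thus no finite escape, and it suffices to bound $m$ for a solution on $[0,\infty)$.

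Let $t-K$ be later than the last switch. Define

$$G(t)=\int_{t-K}^tg\,d\tau,\qquad \lambda(t)=\max_{t-K\le\tau\le t}\Lambda(\hat\theta(\tau),\hat\theta(t)).$$

Since $g\in L_2$, the Cauchy-Schwarz inequality gives $G(t)\to0$. By (11), $\hat\theta$ moves by at most $CG(t)$ on the window. Uniform continuity of $A_0$ and $A_1$ then gives $\lambda(t)\to0$.

For $\tau\in[t-K,t]$, equations (12) and (C.2), followed by (11) and (C.3), yield

$$\begin{aligned}\|\mathcal L_{\hat\theta(t)}x(\tau)\|&\le(\lambda(t)+\delta)\,m(t)+\bar B|e(\tau)|+C\\&\le(\lambda(t)+\kappa)\,m(t)+Cg(\tau)(1+m(t))+C.\end{aligned}$$

Insert this into (13) with $\theta'=\hat\theta(t)$:

$$\|x(t)\|\le\Big[\tfrac12+K^2\kappa+K^2\lambda(t)+CG(t)\Big]m(t)+C.$$

By (14), the bracket is at most some $\varrho<1$ for all $t\ge t_1$, with $t_1$ large enough. Since $m$ is nondecreasing, $m(t)\le\max\{m(t_1),\,\varrho\,m(t)+C\}$. Therefore

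$$m(t)\le\max\{m(t_1),\,C/(1-\varrho)\}\qquad(t\ge t_1).$$

This bounds $x$, and with it $\varphi$, $e$ and $\dot x$.

**(ii)** Take $x=(\eta,\dots,D^{q-1}\eta,\;u_f,\dots,D^{r-1}u_f)^T$. Since $y_f=F_0(D)\eta$ and $r\ge n_M+\ell$, the regressor is a fixed linear function of $x(t)$ and $x(t-h)$. Equation (7) reads

$$(F_0M)(D)\eta(t)-\Delta_0(D)u_f(t)-\Delta_1(D)u_f(t-h)=e(t),$$

with coefficients evaluated at $\hat\theta(t)$. Together with (6), this is a system (12). In it $A_2=0$, $B$ is the $q$-th unit vector, and $f$ is $f_0$ times the last unit vector. The matrices are continuous by Lemma 1(i).

Any null vector of $sI-A_0-A_1e^{-hs}$ has the form

$$\big(\xi_1(1,s,\dots,s^{q-1}),\ \xi_2(1,s,\dots,s^{r-1})\big)^T,\qquad\Pi(s)(\xi_1,\xi_2)^T=0.$$

So Lemma 1(ii) gives Assumption 5, and Property (i) applies with $\varepsilon^*=(2K^2\vartheta c_\varphi)^{-2}$.

The bounds on $x$ and $\dot x$ bound $D^ky_f$ for $k\le n_M$ and $D^ku_f$ for $k\le r$. Since $r\ge n_F+\ell-1$, they bound $u,\dots,u^{(\ell-1)}$. They also bound $y=F(D)y_f$ when $n_F=n_M$.

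Under the additional condition on $v$, the signals $\zeta_1$ and $z_2$ in (2) are bounded. It remains to bound $z_1$ when $n_M\ge1$. The reduced denominator of $\Delta_0/M$ has degree $n_M$, and its strictly proper part is realized by the $z_1$-equation. Hence $(W,c_1^T)$ is observable.

The cascade

$$\dot z_1=Wz_1+\zeta_1,\qquad F(D)y_f=c_1^Tz_1+c_2^Tz_2$$

is then observable from $y_f$, because with zero inputs $y_f\equiv0$ forces $c_1^Tz_1\equiv0$. Its inputs $\zeta_1,z_2$ and its output $y_f$ are bounded. Output injection rewrites it as a Hurwitz system with bounded input, so $z_1$ is bounded. Thus $w$ and $y$ are bounded. □
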